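# Finer Rewards Can Strictly Improve Search: Reversing the Granularity Law in the Algorithmic Search Framework

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, satisfaction, quantization, permutohedron, K-stability

**Abstract:** Upper bounds in the Algorithmic Search Framework (ASF) suggest that finer quantization of rewards lowers the best attainable performance. We test this principle on the true optimum. Rewards are drawn uniformly from the grid points of a permutohedron, the set of all averages of rearrangements of one reward profile. For the simplex the principle holds by a classical urn argument. We prove that, on every sufficiently large search space, adding one suitable budget constraint to the simplex reverses it completely: optimal expected satisfaction strictly increases with every increase in granularity, at every positive mutual-information budget. We also give a maximum-entropy criterion under which a profile, replicated over a large space, violates the principle for some decision problem. As a consequence of the reversal, permutohedral varieties of all large dimensions have permutation-invariant Kähler classes with no extremal metric.

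## 1 Introduction

The ASF models learning as search for a target set (Montañez, 2017). Knell et al. (2024) replaced the target by a vector of real-valued satisfactions. They bounded performance in terms of the quantization of this vector and its mutual information with the learner's data. From these bounds they concluded that more granular success measures have lower maximum performance. We call this principle the *granularity law*.

A comparison of upper bounds does not determine how the optimum behaves. Still, the law has a plausible explanation. A coarse grid puts extra weight on the boundary of the set of possible reward vectors. Boundary vectors tend to be uneven, and uneven rewards are worth more to an informed searcher. This suggests that the law should survive symmetric caps on the total reward of groups of hypotheses.

We show that it can fail at all resolutions and all information budgets at once. Start with the nonnegative reward vectors of a fixed total, which are the vectors counted in the proofs of Knell et al. Fix an acceptability threshold, and limit the total amount by which hypotheses fall short of it. For a large search space, suitable parameters and a uniform prior, the optimal performance $V_m(R)$ with grid step $1/m$ and $R$ nats of information then satisfies

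$$V_1(R)<V_2(R)<V_3(R)<\cdots<V_\infty(R)\qquad\text{for every }R>0.$$

We review related work, define the model, state the reversal and a general criterion for failure, draw a consequence in geometry, and work through an example. All proofs are in the Appendix.

## 2 Related Work

The closest work is Knell et al. (2024), whose Theorems 5.2 and 5.3 extend the dependence bound of Montañez (2017) to quantized rewards. Our results do not contradict those inequalities. They concern the principle drawn from them, on other permutation-closed families of fixed total. Our formula for the optimum is the standard Gibbs solution of an information-constrained choice problem (see Matějka and McKay, 2015).

Comparisons between grid averages and integrals of convex functions also arise in toric geometry, where they express Chow semistability (Ono, 2013). Their leading term is the functional by which Donaldson (2002) studied K-stability, and we borrow this functional. Symmetry gives several positive results. Symmetric weakly reflexive polytopes are uniformly K-stable (Lee and Yotsutani, 2024), and Delcroix and Hultgren (2024) establish an optimal-transport stability property for a class of reflexive Weyl polytopes.

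Symmetry alone is insufficient, since Donaldson (2002) constructed symmetric unstable polygons. In a general polytope, however, one can suppress the boundary weight of a facet by giving it a normal with large integer entries. Permutohedra leave no such freedom: their constraints have coefficients 0 and 1, and their vertices form one orbit. We know of no earlier unstable permutohedron. Our reversal also needs more than instability, because one sign must hold uniformly over all the convex functions that determine search performance.

## 3 The Algorithmic Search Framework

### 3.1 The Search Problem

The search space is $\Omega=\{1,\dots,n\}$, with $n\ge3$. A random satisfaction vector $S\in\mathbb R^n$ gives reward $S(\omega)$ to hypothesis $\omega$. The algorithm learns about $S$ only through an information resource $F$.

### 3.2 The Search Algorithm

Let $\overline{\mathbf P}_F$ be the algorithm's expected average query distribution given $F$, and let $X\sim\overline{\mathbf P}_F$. The expected per-query satisfaction is $\mathbb E[S(X)]$, and $S\to F\to X$ is a Markov chain (Knell et al., 2024). This description covers any number of adaptive queries to $F$.

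## 4 Quantized Reward Families

### 4.1 Definitions

**Definition 4.1 (Profile).** A *profile* is a nonconstant integer vector $\lambda_1\ge\dots\ge\lambda_n\ge0$ with total $k$. Its *permutohedron* $P(\lambda)$ is the convex hull of its rearrangements. By Rado (1952),

$$P(\lambda)=\Big\{s:\ \sum_i s_i=k,\quad \sum_{i\in J}s_i\le\lambda_1+\dots+\lambda_{|J|}\ \text{ for all }J\subset\Omega\Big\}.$$

The profile $(k,0,\dots,0)$ gives the simplex. A binary profile gives the convex hull of the target sets of one size.

**Definition 4.2 (Optimal Satisfaction).** Let $\mathcal U_m$ be uniform on $P(\lambda)\cap\frac1m\mathbb Z^n$, and let $\mathcal U_\infty$ be uniform on $P(\lambda)$. Write $\mathbb E_m$ for expectation under $\mathcal U_m$. Define

$$V_m(R)=\sup\{\mathbb E[S(X)]:\ S\sim\mathcal U_m,\ I(S;F)\le R\},$$

where the supremum is over all resources and algorithms. Logarithms are natural, and $1/\infty=0$.

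**Definition 4.3 (Boundary Functional).** Give $P=P(\lambda)$ the volume $ds=ds_1\cdots ds_{n-1}$. On the facet belonging to $J$, define $\sigma$ by $d\sigma\wedge d(\sum_{i\in J}s_i)=\pm ds$, so that a lattice cell of the facet has measure one. Following Donaldson (2002), put

$$L(f)=\frac1{\operatorname{vol}P}\int_{\partial P}(f-\mathbb E_\infty f)\,d\sigma .$$

**Table 1: Further notation**

| Symbol | Definition |
|---|---|
| $\bar s$ | Mean of the coordinates of $s$ |
| $\pi_\beta(s)$ | Probability vector proportional to $(e^{\beta s_i})_i$ |
| $f_\beta(s)$ | $\beta^{-1}\log\big(\frac1n\sum_i e^{\beta s_i}\big)-\bar s$, a convex function |
| $f_\infty(s)$ | $\max_i s_i-\bar s$ |
| $h_t(x)$ | $(x-t)_+=\max(x-t,0)$ |

## 5 Results

### 5.1 Optimal Satisfaction Under Quantization

We begin with three preliminary facts. The first two are classical in substance. The third is a uniform form of the two-term Euler–Maclaurin formula.

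**Lemma 5.1.** *For every profile, $1\le m\le\infty$ and $R>0$,*

$$V_m(R)=\frac kn+\min_{0<\beta\le\infty}\Big(\frac R\beta+\mathbb E_m f_\beta\Big).$$

**Proposition 5.2.** *For the simplex, $V_1(R)\ge V_2(R)\ge\dots\ge V_\infty(R)$ for every $R>0$.*

**Lemma 5.3.** *For every profile there is a constant $C$ such that, for all $m\ge1$ and all convex Lipschitz $f$ on $P(\lambda)$,*

$$\Big|\mathbb E_mf-\mathbb E_\infty f-\frac{L(f)}{2m}\Big|\le\frac{C\operatorname{Lip}(f)}{m^2}.$$

Thus the law holds for the true optimum on the simplex. On other families, the sign of $L(f_\beta)$ governs the leading effect of quantization.

### 5.2 Reversal of the Granularity Law

**Theorem 5.4.** *There are constants $\theta,c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $g$ be an integer that is sufficiently large in terms of $n$, and put $k=g(n+\lceil n^2/\theta\rceil)$. Then*

$$\Big\{s\ge0:\ \sum_i s_i=k,\quad\sum_i(g-s_i)_+\le1000\,g\Big\}$$

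*is the permutohedron of a profile with three distinct values. On this family,*

$$V_m(R)<V_{m'}(R)\qquad\text{for all }1\le m<m'\le\infty\text{ and all }R>0.$$

*For $R\ge\log n$, moreover,*

$$V_{m'}(R)-V_m(R)\ge c\Big(\frac1m-\frac1{m'}\Big)\log n .$$

Here $g$ is the acceptability threshold, and the new constraint limits the total shortfall below it. With full information, the continuous family beats the quantized one by at least $c\log n$ grid steps. Rounding a reward changes it by less than one step, so rounding error does not account for the gap.

The mechanism is as follows. A coarse grid favors the value zero, so a poor hypothesis uses more of the shortfall budget. Fewer hypotheses can then be poor. The remaining reward is shared among more competitors, and the best of them receive less. The proof shows that this effect can outweigh the extra unevenness caused by the grid.

### 5.3 Failure Under Tight Budgets

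Let $\nu$ be a distribution on integers $0\le c_0<\dots<c_r$, with positive rational weights and mean $\mu$. When $n\nu$ is integral, let $P_n$ be the permutohedron of the profile with these frequencies.

Call a density $q$ on $[c_0,c_r]$ *feasible* if it has mean $\mu$ and

$$\int h_{c_l}\,q\,dx\le\int h_{c_l}\,d\nu\qquad(0<l<r).$$

Let $p$ be the feasible density of maximum entropy. An interior level $c_l$ is *tight* if $p$ attains equality there.

Suppose that exactly one level $t$ is tight. Let $M_\pm,\mu_\pm,v_\pm$ be the mass, conditional mean and conditional variance of $p$ above and below $t$. Put $e_-=c_0$ and $e_+=c_r$. Call $\nu$ *balanced* if the following two numbers are equal:

$$\frac{p(e_\pm)}{M_\pm}\Big(1+\frac{(e_\pm-\mu_\pm)(t-\mu_\pm)}{v_\pm}\Big).\tag{1}$$

**Theorem 5.5.** *Suppose that at least two levels are tight, or that exactly one is tight and $\nu$ is not balanced. For every sufficiently large $n$ with $n\nu$ integral, there is a symmetric function $f$ on $P_n$ that is a maximum of finitely many affine functions and has $L(f)<0$. Consequently $\mathbb E_mf<\mathbb E_\infty f$ for all sufficiently large $m$.*

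Such an $f$ is the full-information value of a finite decision problem whose payoffs are affine in the satisfactions. This class of problems is broader than selecting one hypothesis.

If no level is tight, $p$ is a truncated exponential density, just as for a two-valued profile with the same range and mean. So whenever the intermediate reward values affect $p$, the law fails for some decision problem on large spaces, except possibly in the balanced case.

### 5.4 Unstable Permutohedral Varieties

The permutohedral variety $X_n$ is the smooth projective toric variety whose fan consists of the Weyl chambers of the symmetric group (see Batyrev and Blume, 2011). Its permutation-invariant Kähler classes correspond to the polytopes $P(\lambda)$ with $\lambda$ real and strictly decreasing, up to translation.

**Theorem 5.6.** *For every sufficiently large $n$, a nonempty open subset of the permutation-invariant Kähler classes of $X_n$ consists of classes with no extremal Kähler metric. In particular, these classes contain no Kähler metric of constant scalar curvature.*

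The obstruction is the same function $f_\beta$ that measures the value of information in search.

## 6 Example

### 6.1 Setup

Suppose the profile takes the values $0,1,2,3$ in the proportions $1:2:2:1$. Its mean is $3/2$, and its averages of $h_1$ and $h_2$ are $2/3$ and $1/6$. The uniform density on $[0,3]$ has the same three moments. It is therefore the feasible density of maximum entropy, and both interior levels are tight.

### 6.2 Example Result

Theorem 5.5 applies for all large $n$ divisible by six. Its proof uses a signed measure $\xi$ that adds mass at the endpoints while preserving the mean and both budgets. Here

$$\xi=\tfrac13(\delta_0+\delta_3)-\tfrac13\rho(x)\,dx,$$

where $\rho$ interpolates $\frac{10}3,-\frac23,-\frac23,\frac{10}3$ linearly at $0,1,2,3$.

**Table 2: Net movement of mass**

| Interval | $[0,1]$ | $[1,2]$ | $[2,3]$ |
|---|---|---|---|
| Mass under $\xi$ | $-1/9$ | $2/9$ | $-1/9$ |

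The budgets turn extra weight at the extremes into a net movement toward the middle. In particular $\int h_{3/2}\,d\xi=-1/36$, although $h_{3/2}$ is convex.

## 7 Conclusion

The effect of granularity depends on the family of possible rewards. Under uniform priors, finer grids never help on the simplex. With one suitable shortfall budget on a large space, they help at every resolution and every positive information budget.

Our constants are not optimized, and the gain in Theorem 5.4 is large relative to the grid step but small relative to the mean reward. We have not determined the least $n$ for which reversal occurs. Theorem 5.5 makes no claim about balanced profiles or profiles with no tight level.

## APPENDIX

### A. Preliminary Results

**Proof of Lemma 5.1.** Data processing gives $I(S;X)\le R$. Relabel $S$ and $X$ by a common uniform random permutation. This preserves the law of $S$ and the expected satisfaction, and it makes $X$ uniform. It does not increase $I(S;X)$, which is convex in the channel. We may therefore assume that $I(S;X)=\mathbb E\,D_{\rm KL}(P_{X|S}\|u)$, where $u$ is uniform on $\Omega$.

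For every probability vector $\pi$, the Gibbs variational inequality states that

$$\pi\cdot s-\bar s\le f_\beta(s)+D_{\rm KL}(\pi\|u)/\beta,$$

with equality at $\pi=\pi_\beta(s)$. This proves the upper bound for every $\beta$.

Conversely, take $F=X\sim\pi_\beta(S)$, where $\pi_\infty$ is uniform on the maximizers. Then $X$ is uniform. Its information $I_\beta$ is continuous on $[0,\infty]$, and $I_0=0$. Either $R=I_\beta$ for some finite $\beta>0$, or $R\ge I_\infty$. The corresponding channel attains the bound. ∎

**Proof of Proposition 5.2.** Choose a uniform composition of $M+1$ balls into $n$ boxes, and delete a uniformly chosen ball. A composition $y$ of $M$ results with probability proportional to $\sum_i(y_i+1)=M+n$, so it is uniform. The conditional mean of the new proportions equals the old proportions.

Deleting $k$ balls and applying Jensen's inequality gives $\mathbb E_mf\ge\mathbb E_{m+1}f$ for convex $f$. Also $\mathbb E_mf\to\mathbb E_\infty f$ for continuous $f$. Apply Lemma 5.1. ∎

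**Proof of Lemma 5.3.** Put $d=n-1$. Normalize $f$ to have Lipschitz constant at most one and to vanish somewhere on $P$. Every integral generalized permutohedron has a unimodular triangulation (Backman and Liu, 2023). Each of its simplices is lattice-equivalent to $\{0\le x_1\le\dots\le x_d\le1\}$.

Extend $f$ from such a simplex to $[0,1]^d$ by sorting the coordinates. On each axis-parallel line, the extension is Lipschitz and is convex on each of at most $d$ intervals. Its derivative therefore has total variation $O(1)$, and the trapezoidal rule with step $1/m$ has error $O(m^{-2})$. Applying the rule one coordinate at a time gives the same order of error on the cube.

Fold the cube back onto the simplex and divide by $d!$. In units of $m^{-d}$, interior grid points have weight $1$, and points interior to facets have weight $1/2$. The other $O(m^{d-2})$ points have bounded weight. When we sum over the triangulation, the weights on shared facets add to one. Hence

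$$m^{-d}\sum_{P\cap\frac1m\mathbb Z^n}f=\int_Pf\,ds+\frac{m^{-d}}2\sum_{\partial P\cap\frac1m\mathbb Z^n}f+O(m^{-2}).$$

The boundary sum equals $m^{d-1}\int_{\partial P}f\,d\sigma+O(m^{d-2})$. Divide by the same formula for the constant function $1$. ∎

### B. The Reversal

Put $D=1000$. Let $v_N(t)$ be the volume of $\{z\in[0,1]^N:|z|\le t\}$, where $|z|=\sum_i z_i$ and $v_0=1$. Let $Q_N$ be this set for $t=D$.

Let $\partial^+Q_N$ consist of the facets of $Q_N$ on which some $z_i=1$ or $|z|=D$. Since $v_N'(D)=v_{N-1}(D)-v_{N-1}(D-1)$, its lattice-normalized measure is

$$b_N=Nv_{N-1}(D-1)+v_N'(D)=(N-1)v_{N-1}(D-1)+v_{N-1}(D),$$

with $b_0=0$. Note that $v_N\le1$ and $b_N\le N$. Define

$$Z(\theta)=\sum_{N\ge0}\frac{\theta^N}{N!}v_N(D),\qquad Y(\theta)=\sum_{N\ge0}\frac{\theta^N}{N!}b_N .$$

**Lemma B.1.** *There is a $\theta>0$ with $(Y/Z)'(\theta)<0$.*

*Proof.* We have $Z(\theta)\le e^\theta$, and $b_N=N$ for $N\le D$. Therefore

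$$Y(\theta)/Z(\theta)\ge\theta\Pr(\operatorname{Poisson}(\theta)<D).$$

By Markov's inequality, the ratio is at least $250$ at $\theta=500$.

Now put $N_0=11000$, $M=4N_0$ and $\theta=M^2/D>500$. Let $u_N=M^{2N}/(N!)^2$ and $U=\sum_Nu_N$. Comparison with a simplex and a union bound give

$$v_N(t)\le\frac{t^N}{N!},\qquad v_N(D)\ge\frac{D^N-N(D-1)^N}{N!}.$$

For $N\ge N_0$ we have $N(1-1/D)^{N-1}\le1/3$, and so

$$\frac{\theta^Nv_N(D)}{N!}\ge\frac23u_N,\qquad\frac{\theta^Nb_N}{N!}\le\frac{4N}{3D}u_N .$$

For $N<N_0$ we use $\theta^Nb_N/N!\le N^2u_N/D$ and $u_N\le4^{-N_0}U$. The latter holds because $u_{j-1}/u_j=j^2/M^2\le1/4$ for $j\le2N_0$.

Finally, $\sum N^2u_N=M^2U$, so $\sum Nu_N\le MU$ by Cauchy–Schwarz. It follows that $Z\ge U/2$ and $Y\le(4M/3+1)U/D$. Thus $Y/Z<120$ at this larger value of $\theta$. The mean value theorem completes the proof. ∎

Fix a $\theta$ given by the lemma, and write $\theta(Y/Z)'(\theta)=-2a$ with $a>0$. For large $n$ put

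$$K=\lceil n^2/\theta\rceil,\qquad B=K/n,\qquad\lambda=(K+D+1,\underbrace{1,\dots,1}_{n-D-1},\underbrace{0,\dots,0}_{D}).$$

For $j<n$, Rado's inequalities require any $j$ coordinates to sum to at least $(j-D)_+$. In the coordinates $x=s-\mathbf 1$, which leave $f_\beta$ unchanged,

$$P(\lambda)=\Big\{x\ge-\mathbf 1:\ \sum_ix_i=K,\quad\sum_i(-x_i)_+\le D\Big\}.\tag{2}$$

Let $A_j$ denote averaging over the simplex $\{x\ge0:\sum_i x_i=K,\ x_i=0\text{ for }i>j\}$. Define

$$G_\beta(x)=\pi_\beta(x)\cdot x-\bar x,\qquad\gamma_\beta=\frac{A_nG_\beta}n,\qquad\alpha=\min(1,\beta B).$$

**Proposition B.2.** *For all sufficiently large $n$ and all $0<\beta\le\infty$,*

$$\gamma_\beta\ge\frac\alpha{96\theta}\qquad\text{and}\qquad L(f_\beta)\le-a\gamma_\beta\ \text{ on }P(\lambda).$$

*Proof.* It suffices to treat finite $\beta$, since the case $\beta=\infty$ follows by taking a limit. Drop the subscript $\beta$. Constants in this proof depend only on $D$ and $\theta$.

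*Step 1: the size of $\gamma$.* We have $\nabla f=\pi-\mathbf 1/n$ and $G=x\cdot\nabla f$. Since $f$ is convex and vanishes on constant vectors, $G\ge f\ge0$.

Suppose first that $\beta B\le1$. For $x$ in the simplex of $A_n$, let $w$ be the fraction of its coordinates that are at most $B/2$. Use $e^u\ge1+u$ for all $u$, and $e^u\ge1+u+u^2/3$ on $[-1,0]$. This gives

$$f(x)\ge\beta^{-1}\log(1+w\beta^2B^2/12)\ge w\beta B^2/24 .$$

The mean of $w$ is $1-(1-\frac1{2n})^{n-1}\ge\frac14$. Since $f_\beta$ increases with $\beta$, we obtain for every $\beta$

$$n\gamma=A_nG\ge\alpha B/96.\tag{3}$$

The first assertion follows because $B/n\ge1/\theta$.

*Step 2: decomposition by poor hypotheses.* Up to permutation, a point of (2) with $N\le n-1$ negative coordinates has the form

$$x=\big(-z,\ (K+|z|)y\big),$$

where $z\in Q_N$ and $y$ is a probability vector of length $n-N$. Let $\Gamma(N,z)$ be the average of $f$ over uniform $y$. Put

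$$w_n(N,z)=\binom nN\frac{(n-1)!}{(n-N-1)!\,K^N}\Big(1+\frac{|z|}K\Big)^{n-N-1}.$$

Omitting the common factor $K^{n-1}/(n-1)!$, we have

$$\int_Pf\,ds=\sum_N\int_{Q_N}w_n\Gamma\,dz,\qquad\int_{\partial P}f\,d\sigma=\sum_N\int_{\partial^+Q_N}w_n\Gamma\,d\sigma.\tag{4}$$

The first identity uses the volume of a simplex. For the second, replace the bounds $1$ and $D$ in (2) by $1+\varepsilon$ and $D+\varepsilon$. This moves each facet outward by lattice distance $\varepsilon$, so we may differentiate the first identity at $\varepsilon=0$.

For fixed $N$, we have $w_n(N,z)\to\theta^N/N!$ uniformly in $z$. For large $n$, also $w_n(N,z)\le2\theta^N/N!$ for every $N$.

We will prove that, uniformly in $\beta$, $N$ and $z$,

$$|\Gamma(N,z)-A_nf-N\gamma|\le C\gamma N^4\,\frac{\log^3n}n.\tag{5}$$

*Step 3: derivative bounds.* Suppose $W\ge\max_i x_i-\min_i x_i$, and put $\zeta=\min(1,\beta W)$. Every $\pi_i$ is at least $e^{-\beta W}/n$. By Jensen's inequality, $\pi_i\le1/n$ whenever $x_i\le\bar x$. Hence

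$$\|\nabla f\|_1\le2\zeta,\qquad|\partial_if|\le\zeta/n\quad\text{if }x_i\le\bar x.\tag{6}$$

Next, $\partial_iG=\partial_if+\beta\pi_i(x_i-\pi\cdot x)$. We have $\beta(x_i-\pi\cdot x)=\log\pi_i+H(\pi)$, where $H$ is entropy. Therefore

$$\|\nabla G\|_1\le2\zeta+\min(\beta W,2\log n)\le4\zeta\log n.\tag{7}$$

Take $W=(K+D)\max_i y_i+1$. For $N\le n/2$, the tail bound $\Pr(\max_i y_i>t)\le n(1-t)^{n-N-1}$ gives $\mathbb EW^2\le CB^2\log^2n$. Since $\zeta\le\alpha(1+W/B)$,

$$\mathbb E\zeta\le C\alpha\log n,\qquad\mathbb E[W\zeta]\le C\alpha B\log^2n.\tag{8}$$

*Step 4: proof of (5).* The case $N=0$ is an identity. Let $1\le N\le n/2$. Differentiate along $t\mapsto(-tz,(K+t|z|)y)$ and use (6), (8) and Step 1:

$$|\Gamma(N,z)-A_{n-N}f|\le D\,\mathbb E\big[\zeta(1/n+2\max_i y_i)\big]\le C\gamma\frac{\log^2n}n.\tag{9}$$

Let $o_j$ be the center of the simplex of $A_j$. For smooth symmetric $\Phi$, the divergence theorem applied to $(x-o_j)\Phi$ gives

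$$A_{j-1}\Phi-A_j\Phi=\frac{A_j[(x-o_j)\cdot\nabla\Phi]}{j-1}.\tag{10}$$

Apply this first to $\Phi=G$. For $j\ge n/2$, (7) and (8) bound the difference by $C\alpha B\log^3n/n$. By (3), for $n-N\le j\le n$,

$$A_jG=n\gamma\big(1+O(N\log^3n/n)\big).$$

Now apply (10) to $\Phi=f$. Here $(x-o_j)\cdot\nabla f=G-o_j\cdot\nabla f$. The partial derivatives of $f$ sum to zero, so (6) gives

$$|o_j\cdot\nabla f|=\frac Kj\Big|\sum_{i>j}\partial_if\Big|\le\frac{2BN\zeta}n .$$

Using (3) and (8) again, for $n-N<j\le n$ we get

$$A_{j-1}f-A_jf=\gamma\big(1+O(N\log^3n/n)\big).$$

Summing over $j$ and adding (9) proves (5) for $N\le n/2$.

For $N>n/2$, use $W\le Cn^2$ to get $0\le f\le G\le2W\zeta\le Cn^3\alpha\le Cn^3\gamma$. The same bound holds for $A_nf$, and (5) follows.

*Step 5: the limit.* Subtracting the constant $A_nf$ does not change $L(f)$. Insert (5) into (4). The sum $\sum_N(1+N)^5\theta^N/N!$ is finite, so dominated convergence gives, uniformly in $\beta$,

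$$\frac{L(f)}\gamma\longrightarrow\frac{\theta Y'}Z-\frac YZ\cdot\frac{\theta Z'}Z=\theta\Big(\frac YZ\Big)'=-2a .$$

This proves the second assertion. ∎

**Proof of Theorem 5.4.** Fix $n$ as in Proposition B.2. By (6), on $P(\lambda)$ the Lipschitz constant of $f_\beta$ is $O_n(\alpha)$, and hence $O_n(\gamma_\beta)$. Lemma 5.3 therefore gives a constant $C_n$, independent of $\beta\in(0,\infty]$, such that

$$\mathbb E_{gm'}f_\beta-\mathbb E_{gm}f_\beta\ge\gamma_\beta\Big[\frac a{2g}\Big(\frac1m-\frac1{m'}\Big)-\frac{C_n}{g^2m^2}\Big].$$

For $m<m'$ we have $1/m-1/m'\ge1/(2m^2)$. Thus, when $g\ge8C_n/a$,

$$\mathbb E_{gm'}f_\beta-\mathbb E_{gm}f_\beta\ge\frac{a\gamma_\beta}{4g}\Big(\frac1m-\frac1{m'}\Big)>0.\tag{11}$$

In Lemma 5.1, choose the minimizing $\beta$ for resolution $gm'$ and use it also for resolution $gm$. This shows that $V_{gm}(R)<V_{gm'}(R)$ on $P(\lambda)$.

By (2), the family in the theorem is $P(g\lambda)$. Its grid at resolution $m$ is $g$ times the grid of $P(\lambda)$ at resolution $gm$, and optimal satisfaction scales by $g$. This proves the strict inequalities.

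If $R\ge\log n$, the resource can name a maximizer, so the optimum is $k/n+\mathbb E_mf_\infty$. The expected maximum of a uniform probability vector is $n^{-1}\sum_{i=1}^n1/i$. Hence $\gamma_\infty\ge\theta^{-1}\sum_{i=2}^n1/i$. Multiplying (11) by $g$ gives the quantitative bound. ∎

### C. Tight Budgets

By the standard characterization of majorization through the functions $h_t$,

$$P_n=\Big\{s\in[c_0,c_r]^n:\ \bar s=\mu,\quad\frac1n\sum_ih_{c_l}(s_i)\le\int h_{c_l}\,d\nu\ \ (0<l<r)\Big\}.\tag{12}$$

It suffices to impose the levels $t=c_l$, because between them the left side is convex in $t$ and the right side is affine.

The vector $\mu\mathbf 1$ satisfies every inequality in (12) with slack at least some $\eta>0$, independent of $n$. Likewise, a uniform density on a short interval centered at $\mu$ is strictly feasible. Lagrange duality then shows that $\log p$ is an affine function minus $\sum_l\kappa_lh_{c_l}$, where $\kappa_l\ge0$ and $\kappa_l=0$ unless $c_l$ is tight.

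The next lemma is a Gibbs conditioning principle in the style of Csiszár (1984), extended to boundary measures.

**Lemma C.1.** *Let $q$ be a feasible density such that $\log q-\varphi+\sum_l\kappa_lh_{c_l}$ is affine. Assume that $\varphi$ is Lipschitz, that $\kappa_l\ge0$, and that $\kappa_l=0$ unless $q$ attains equality at $c_l$. Put $\Phi(s)=\exp\sum_i\varphi(s_i)$. Then*

$$\frac{\int_{\partial P_n}\Phi\,d\sigma}{n\int_{P_n}\Phi\,ds}\longrightarrow q(c_0)+q(c_r).$$

*Proof.* Let $q_n$ be the density of $s_1$ under the probability measure on $P_n$ proportional to $\Phi$.

*Weak convergence.* On $P_n$, the function $\Phi$ is proportional to

$$\Psi(s)=\prod_iq(s_i)\cdot\exp\Big(-\sum_l\kappa_l\Big[n\int h_{c_l}\,d\nu-\sum_ih_{c_l}(s_i)\Big]\Big)\le\prod_iq(s_i).$$

Fix a small $\delta>0$, and draw $y_1,\dots,y_n$ independently from $q$. For large $n$, with probability at least $1/2$, the empirical means of $x$ and of every $h_{c_l}$ are within $\delta^2$ of their expectations.

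On this event put $s=\mu\mathbf 1+(1-\delta)(y-\bar y\mathbf 1)$. By convexity, $s\in P_n$ if $2\delta\le\eta$. Also $\|s-y\|_\infty\le C\delta$, so $\Psi(s)\ge e^{-C\delta n}\prod_i q(y_i)$.

The map $y\mapsto(s_1,\dots,s_{n-1},\sum_i y_i)$ has Jacobian $(1-\delta)^{n-1}$. On the event, its last coordinate lies in an interval of length at most $n$. Since $\delta$ is arbitrary, $\int_{P_n}\Psi\,ds\ge e^{-o(n)}$.

Now consider the points where the empirical mean of a bounded function of $s_1,\dots,s_{n-1}$ differs from its $q$-mean by more than a fixed amount. By Hoeffding's inequality and the boundedness of $q(s_n)$, they have exponentially small $\Psi$-mass. By symmetry, $q_n\to q$ weakly.

*Uniform convergence.* Let $x,x'\in[c_0,c_r]$. Put $t=4|x-x'|/(\eta n)$ and $e=x'-(1-t)x-t\mu$. For large $n$, $|e|\le2|x-x'|$. Consider the map

$$s\mapsto(1-t)s+t\mu\mathbf 1+e\Big(1,-\frac1{n-1},\dots,-\frac1{n-1}\Big).$$

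It sends the slice $s_1=x$ of $P_n$ into the slice $s_1=x'$. Indeed, the contraction creates slack $t\eta$, which covers the change in every budget and in every coordinate after the first.

The map has Jacobian $(1-t)^{n-2}$ on the slice, and it moves points by $O(|x-x'|)$ in $\ell^1$. Thus the functions $\log q_n$ are uniformly Lipschitz, and $q_n\to q$ uniformly.

*The facets.* The $2n$ facets $s_i=c_0$ and $s_i=c_r$ contribute $n(q_n(c_0)+q_n(c_r))\int\Phi\,ds$ to the boundary integral.

Any other facet belongs to a set $J$ with $n\nu(c_r)<|J|<n-n\nu(c_0)$, since the remaining constraints define faces of codimension at least two. Its lattice distance from $\mu\mathbf 1$ is $\sum_{i\le|J|}(\lambda_i-\mu)$. By concavity in $|J|$, this is at least a positive constant times $n$.

By the divergence theorem, the sum of all facet integrals, weighted by these distances, equals

$$\int_{P_n}\big[(n-1)\Phi+(s-\mu\mathbf 1)\cdot\nabla\Phi\big]\,ds\le Cn\int_{P_n}\Phi\,ds .$$

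The other facets therefore contribute only $O(1)\int\Phi\,ds$. ∎

**Proof of Theorem 5.5.** Let $t_1<t_2<\cdots$ be the tight levels, and let $\mathcal S$ be the span of $1$, $x$ and the functions $h_{t_i}$. There is a unique $\rho\in\mathcal S$ such that

$$\xi=p(c_0)\delta_{c_0}+p(c_r)\delta_{c_r}-\rho(x)p(x)\,dx$$

annihilates $\mathcal S$. Put $\chi(t)=\int h_t\,d\xi$. On $(c_0,c_r)$ this function is continuously differentiable, with $\chi'(t)=-\xi((t,c_r])$ and $\chi(t_i)=0$.

We claim that $\chi$ is negative somewhere. Otherwise $\chi'(t_i)=0$ for every $i$. Then $\xi$ annihilates every function that is affine on one of the intervals cut out by the $t_i$ and zero elsewhere.

Suppose there are at least two tight levels. Testing against $\rho$ on $[t_1,t_2]$ shows that $\rho$ vanishes there. By continuity, $\rho$ is a multiple of $t_1-x$ on $[c_0,t_1]$. Testing against $x-c_0$ on that interval shows that the multiple is zero. Testing against $1$ then gives $p(c_0)=0$, a contradiction.

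Suppose there is one tight level. Testing against $1$ and $x$ on each side determines $\rho$ there. The two resulting values of $\rho(t_1)$ are the numbers in (1). Continuity makes $\nu$ balanced, again a contradiction. This proves the claim.

Choose $t$ with $\chi(t)<0$. The Gram matrix of a basis of $\mathcal S$ in $L^2(p)$ is invertible. The implicit function theorem therefore gives a smooth curve $\psi_\varepsilon\in\mathcal S$, with $\psi_0=0$, such that

$$q_\varepsilon=p\exp(\varepsilon h_t-\psi_\varepsilon)$$

has the same moments against $\mathcal S$ as $p$. The derivative of $\psi_\varepsilon$ at zero is the $L^2(p)$ projection of $h_t$ onto $\mathcal S$. Hence

$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\big[q_\varepsilon(c_0)+q_\varepsilon(c_r)\big]=\chi(t)<0 .$$

Fix a small $\varepsilon>0$. Then $q_\varepsilon$ is feasible, attains equality at every $t_i$, and has a smaller endpoint sum than $p$. For large $\kappa$, the function $\varphi=\log q_\varepsilon+\kappa\sum_ih_{t_i}$ is convex. Thus $\Phi=\exp\sum_i\varphi(s_i)$ is convex and symmetric.

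Apply Lemma C.1 to $(q_\varepsilon,\varphi)$ and to $(p,0)$:

$$\frac{L(\Phi)}{n\,\mathbb E_\infty\Phi}\longrightarrow q_\varepsilon(c_0)+q_\varepsilon(c_r)-p(c_0)-p(c_r)<0 .$$

For fixed large $n$, approximate $\Phi$ uniformly by the maximum $f$ of a finite, permutation-closed set of supporting affine functions. The functional $L$ is continuous in the uniform norm, so $L(f)<0$ for a close enough approximation. Lemma 5.3 finishes the proof. ∎

### D. Extremal Metrics

**Proof of Theorem 5.6.** We use three established facts about compact toric manifolds.

1. After an automorphism preserving its class, an extremal metric is torus-invariant (Calabi, 1985).
2. Its scalar curvature is then an affine function $A$ on the moment polytope (Abreu, 1998).
3. With the standard normalization of $A$, every smooth $f$ satisfies
$$\int_{\partial P}f\,d\sigma-\int_PAf\,ds=\int_P\sum_{i,j}u^{ij}\,\partial_i\partial_jf\,ds,$$
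where $(u^{ij})$ is the positive definite inverse Hessian of the symplectic potential (Donaldson, 2002).

Testing the third fact on affine functions determines $A$. For a permutohedron, the volume and the boundary measure have the same barycenter, so $A=\sigma(\partial P)/\operatorname{vol}P$. An extremal metric therefore forces $L(f)\ge0$ for every smooth convex $f$.

Proposition B.2 gives a profile with $L(f_1)<0$, where $f_1$ is smooth and convex. For $|J|=j$, the face belonging to $J$ is

$$P(\lambda_1,\dots,\lambda_j)\times P(\lambda_{j+1},\dots,\lambda_n).$$

The integral of $f_1$ over this face, with respect to $(n-2)$-dimensional measure, depends continuously on $\lambda$, even where the face degenerates. So $L(f_1)$ is continuous on nonconstant, weakly decreasing real vectors $\lambda$. It remains negative for all nearby strictly decreasing $\lambda$, and these give the required open set of classes. ∎
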